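\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\sinc}{sinc}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Stabilizing delays of scalar first-order delay-differential equations: connectedness for two delays and islands for three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1993, Hale and Huang described the stability region of the equation $y'(t) + a_0 y(t) + a_1 y(t-\tau_1) + a_2 y(t-\tau_2) = 0$ in the plane of the delays, under the assumption that this region is connected. We prove that the assumption holds for all real coefficients. More precisely, the set of stabilizing delays is empty or contractible, and each of its points is reached from the origin by at most two line segments along which the equation stays stable and neither delay decreases. The restriction to two delays is sharp: for three or more delays, we give explicit first-order equations whose sets of stabilizing delays have arbitrarily many connected components. These components are produced by the dominant triple root of an equation with two delays. We also show that, with two delays, connectedness fails for some coefficients as soon as a positive decay rate is prescribed.
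\end{abstract}

\section{Introduction}

Many models in physiology, population dynamics, and control contain several feedback loops, each acting after its own time lag. The stability theory of such models is developed in \citet{BellmanCooke}, \citet{HaleLunel}, and \citet{MichielsNiculescu}. When the gains of the loops are given and the lags are uncertain or can be tuned, the main object of interest is the set of all delays for which the system is stable.

Consider the scalar first-order equation
\begin{equation}
\label{eq:main}
y'(t) + a_0 y(t) + \sum_{j=1}^N a_j y(t-\tau_j) = 0,
\end{equation}
with $a_0, \dotsc, a_N \in \mathbb R$ and $\tau = (\tau_1, \dotsc, \tau_N) \in [0,+\infty)^N$. It is exponentially stable exactly when its \emph{characteristic function}
\begin{equation}
\label{eq:Delta}
\Delta(s) = s + a_0 + \sum_{j=1}^N a_j e^{-s\tau_j}
\end{equation}
has no root in the closed right half-plane \citep[Chapter~7]{HaleLunel}. For fixed coefficients, we denote by $\mathcal S$ the set of those $\tau$ for which this holds, and we call it the \emph{set of stabilizing delays}.

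The usual way to compute $\mathcal S$ starts from the \emph{crossing set} $\mathcal T$, made of the delays for which $\Delta$ has a root on the imaginary axis. This set cuts the space of delays into cells, on each of which the number of unstable roots is constant. If $a_0 + \dotsb + a_N > 0$, the cell containing the origin is stable. One must then decide whether any other cell is stable, such a cell being known as a \emph{stability island}. For $N = 1$ there are no islands, by the criterion of \citet{Hayes}. For equations of second order, on the other hand, a single delay is enough to produce them \citep{CookeGrossman}.

The case $N = 2$ of \eqref{eq:main} has a long history; see, for instance, \citet{BelairCampbell}, \citet{MahaffyJoinerZak}, and \citet{LiRuanWei}. Its stability region in the $(\tau_1,\tau_2)$-plane was described by \citet{HaleHuang}. As pointed out by \citet{SakataHara}, who revisit the case $a_0 = 0$, that description assumes that the region is connected. The crossing set was later parametrized and classified for systems of any order with two delays by \citet{GuNiculescuChen}. Questions of connectedness were studied by \citet{Elsken}. According to the accounts in \citet{SakataHara} and \citet{MahaffyBusken}, he proved that the region of instability is connected, and that the region of stability is connected in the space of coefficients when the delays are fixed. Neither statement excludes islands in the plane of the delays and, as far as we know, their existence had not been decided. Two known phenomena might suggest that they do exist. Stability can be lost and recovered along a ray of the delay plane \citep{HataMatsunaga}, and disconnected stability regions are observed in the $(a_1,a_2)$-plane \citep{MahaffyJoinerZak,MahaffyBusken}.

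Multiple roots are one of the obstacles to a general answer, since they are singular points of the crossing analysis. For $N = 2$, the largest possible multiplicity is $3$. It was proved by \citet{Fueyo2021} for $\tau_1/\tau_2 \leq 2/3$, and by \citet{Fueyo2023} for all distinct positive delays, that a real triple root lies strictly to the right of all other roots. This is an instance of the \emph{multiplicity-induced-dominancy} (MID) property.

In this paper we determine the values of $N$ for which \eqref{eq:main} can have stability islands. For $N = 2$ and arbitrary real coefficients, we show that $\mathcal S$ is empty or contractible, and we join each of its points to the origin by at most two line segments (Theorem~\ref{thm:two}). The assumption of Hale and Huang is therefore always satisfied. For every $N \geq 3$, we exhibit equations for which $\mathcal S$ has arbitrarily many components (Theorem~\ref{thm:three}). For $N = 3$, these are
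\[
y'(t) + y(t-\tau_1) + 4\varepsilon y(t-\tau_2) + \varepsilon y(t-\tau_3) = 0
\]
with $\varepsilon > 0$ small, and the islands come from the triple root of $z - 3 + 4e^{-z/2} - e^{-z}$ studied in \citet{Fueyo2021}. Finally, for $N = 2$ and any $\gamma > 0$, we find coefficients for which the delays giving a decay rate larger than $\gamma$ form a disconnected set (Theorem~\ref{thm:rate}).

\section{Definitions and preliminary results}
\label{sec:prelim}

\begin{defn}
A function defined on the closed right half-plane is \emph{stable} if it has no root $s$ with $\Real s \geq 0$. It is \emph{strictly unstable} if it has a root $s$ with $\Real s > 0$.
\end{defn}

Roots of \eqref{eq:Delta} in the closed right half-plane satisfy $\abs{s} \leq \abs{a_0} + \dotsb + \abs{a_N}$, and so $\mathcal S$ is relatively open in $[0,+\infty)^N$. By Hurwitz's theorem, strict instability is also an open condition. Hence a point of the closure of $\mathcal S$ that is not in $\mathcal S$ belongs to $\mathcal T$. If $\Delta(0) = a_0 + \dotsb + a_N \leq 0$, then $\Delta$ has a nonnegative real root and $\mathcal S$ is empty. Otherwise $\mathcal S$ contains the origin.

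We use the following two known results. The first is the criterion of \citet{Hayes}, written in terms of the delay.

\begin{prop}
\label{prop:Hayes}
Let $a, b \in \mathbb R$ and $r \geq 0$. The function $s + a + b e^{-sr}$ is stable if and only if either $-a < b \leq a$, or
\[
b > \abs{a} \qquad \text{and} \qquad r\sqrt{b^2 - a^2} < \arccos(-a/b).
\]
In particular, if it is stable for some delay, it is stable for all smaller delays.
\end{prop}

The second is the MID property, in the form proved in \citet[Section~4]{Fueyo2021}.

\begin{prop}
\label{prop:MID}
Let $N = 2$, $a_0, a_1, a_2 \in \mathbb R$, and $0 < \tau_1 \leq \frac{2}{3}\tau_2$. If $s_0 \in \mathbb R$ is a root of multiplicity $3$ of \eqref{eq:Delta}, then every other root has real part smaller than $s_0$.
\end{prop}

Let $\mathcal H$ be the open set of pairs $(A,B) \in \mathbb R^2$ for which $z + A + Be^{-z}$ is stable. The next proposition associates an element of $\mathcal H$ with every stable equation with two positive delays. It is a statement of Gauss--Lucas type. Results of this kind have been used to obtain necessary conditions for stabilizability by \citet{Kharitonov} and \citet{Balogh}, and we include a short proof.

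\begin{prop}
\label{prop:reduction}
Let $N = 2$, $a_0, a_1, a_2 \in \mathbb R$, and $0 < \tau_1 \leq \tau_2$, and set
\begin{equation}
\label{eq:AB}
\lambda = \frac{\tau_1}{\tau_2}, \qquad A = a_0\tau_1 + \lambda, \qquad B = a_1\tau_1(1-\lambda).
\end{equation}
If $\Delta$ is stable, then $(A,B) \in \mathcal H$.
\end{prop}

\begin{proof}
Fix $x \geq 0$ and let $\Theta(z) = e^{-\tau_2 z}\Delta(x-z)/\Delta(x+z)$. Since $\Delta$ is stable, $\Theta$ is holomorphic in a neighborhood of the closed right half-plane. On that half-plane the numerator has modulus at most $\abs{z} + C$ and the denominator has modulus at least $\abs{z} - C$, for some constant $C$, and so $\Theta$ is bounded there. Since the coefficients are real, $\abs{\Theta} = 1$ on the imaginary axis. The Phragm\'en--Lindel\"of principle gives $\abs{\Theta(z)} \leq 1$ for $\Real z \geq 0$. Differentiating $\log\abs{\Theta}$ in the real direction at a point $i\omega$, we obtain
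\[
0 \geq \Real\frac{\Theta'(i\omega)}{\Theta(i\omega)} = -\tau_2 - 2\Real\frac{\Delta'(x+i\omega)}{\Delta(x+i\omega)}.
\]
Thus $\Real(\Delta'/\Delta + \tau_2) \geq \tau_2/2$ on the closed right half-plane, and $\Delta' + \tau_2\Delta$ is stable. The conclusion follows from the identity $\lambda(\Delta' + \tau_2\Delta)(z/\tau_1) = z + A + Be^{-z}$.
\end{proof}

We now turn Proposition~\ref{prop:Hayes} into an inequality that holds at all frequencies. Write $\sinc\theta = \sin\theta/\theta$, with $\sinc 0 = 1$, and define
\[
f(X) = \sinc(\arccos X), \qquad K = \{(X,Y) \in \mathbb R^2 \mid \abs{X} \leq 1,\ \abs{Y} \leq f(X)\}.
\]
The set $K$ is a compact subset of $[-1,1]^2$ containing the origin. Since $\arccos(\cos\theta) \leq \abs{\theta}$, we have $\abs{\sinc\theta} \leq f(\cos\theta)$, and hence
\begin{equation}
\label{eq:inK}
(\cos\theta,\, t\sinc\theta) \in K \qquad \text{for all } \theta \in \mathbb R \text{ and } t \in [0,1].
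\end{equation}

\begin{prop}
\label{prop:multiplier}
There exists a continuous function $\mu: \mathcal H \to [0,+\infty)$, equal to $0$ whenever $\abs{B} \leq \frac12$, such that, for every $(A,B) \in \mathcal H$, the number $\mu = \mu(A,B)$ satisfies
\begin{equation}
\label{eq:multiplier}
1 - BY + \mu(A + BX) > 0 \qquad \text{for all } (X,Y) \in K.
\end{equation}
\end{prop}

\begin{proof}
For $\theta \in (0,\pi)$, the partial fraction expansion of the cotangent gives
\[
f'(\cos\theta) = \frac{1 - \theta\cot\theta}{\theta^2} = \sum_{n=1}^{\infty}\frac{2}{n^2\pi^2 - \theta^2}.
\]
This is positive and increasing in $\theta$, so $f$ is increasing and concave on $[-1,1]$.

We first find some $\mu \geq 0$ satisfying \eqref{eq:multiplier} for a given $(A,B) \in \mathcal H$. If $B \leq 0$, then $A > \abs{B}$ by Proposition~\ref{prop:Hayes}, and $\mu = \abs{B}/(A - \abs{B})$ makes the left-hand side of \eqref{eq:multiplier} at least $1$. If $B > 0$, there exists $X_0 \in (-1,1)$ such that
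\[
A + BX_0 \geq 0 \qquad \text{and} \qquad Bf(X_0) < 1.
\]
Indeed, if $B > \abs{A}$, Proposition~\ref{prop:Hayes} shows that one can take $X_0 = -A/B$. If $B \leq A$, any $X_0$ close enough to $-1$ will do, since $f(-1) = 0$. With $\mu = f'(X_0)$, the concavity of $f$ gives, for $(X,Y) \in K$,
\[
1 - BY + \mu(A + BX) \geq 1 - Bf(X) + Bf'(X_0)(X - X_0) \geq 1 - Bf(X_0) > 0.
\]

Since $K$ is compact, a value of $\mu$ satisfying \eqref{eq:multiplier} at $(A,B)$ also satisfies it at all nearby points. Moreover, \eqref{eq:multiplier} is preserved under convex combinations in $\mu$. A partition of unity therefore yields a continuous nonnegative choice of $\mu$ on $\mathcal H$. Finally, $\mu = 0$ satisfies \eqref{eq:multiplier} when $\abs{B} < 1$. We may thus multiply our choice by a continuous function of $B$ with values in $[0,1]$ that equals $0$ for $\abs{B} \leq \frac12$ and $1$ for $\abs{B} \geq 1$.
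\end{proof}

At $(X,Y) = (\cos\theta, \sinc\theta)$, inequality \eqref{eq:multiplier} states that $(1+\mu z)(z + A + Be^{-z})/z$ has positive real part at $z = i\theta$. The factor $1 + \mu z$ is thus a multiplier of the kind used in absolute stability theory \citep{PopovHalanay}. Here it will serve to select a direction in the plane of the delays.

\section{A rationally dependent example}
\label{sec:example}

The most natural way to connect a stabilizing pair to the origin is to shrink both delays in the same proportion, as in the approach of \citet{WaltonMarshall} to commensurate delays. The following example, a borderline case of the family studied by \citet{HataMatsunaga}, shows that this does not work.

Take $(a_0,a_1,a_2) = (\frac32, 2, 1)$ and $(\tau_1,\tau_2) = (r,2r)$. Then $\Delta(s) = s + g(e^{-sr})$, where $g(w) = \frac32 + 2w + w^2$. We have $\Real g(e^{-i\theta}) = 2(\cos\theta + \frac12)^2$, so $\Real g \geq 0$ on the closed unit disc and $\Delta$ is never strictly unstable. A root $i\omega$ with $\omega \geq 0$ must satisfy $\cos(\omega r) = -\frac12$ and $\omega = 2\sin(\omega r) + \sin(2\omega r) = \sin(\omega r)$. It follows that $\Delta$ is stable except when
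\[
r = \frac{4\pi}{3\sqrt3}(1 + 3n), \qquad n = 0, 1, 2, \dotsc
\]
Hence this ray meets $\mathcal S$ in infinitely many disjoint intervals. In the next section, we replace the ray by a line adapted to the given pair of delays, along which roots can cross the imaginary axis in one direction only.

\section{Two delays}
\label{sec:two}

\begin{thm}
\label{thm:two}
Let $N = 2$ and $a_0, a_1, a_2 \in \mathbb R$. If $a_0 + a_1 + a_2 \leq 0$, then $\mathcal S$ is empty. Otherwise, the following statements hold.
\begin{enumerate}
\item[(a)] Let $(\tau_1,\tau_2) \in \mathcal S$ with $0 < \tau_1 \leq \tau_2$. Define $A, B$ by \eqref{eq:AB}, let $\mu = \mu(A,B)$ be as in Proposition~\ref{prop:multiplier}, and set
\begin{equation}
\label{eq:sigma}
\sigma = \frac{\mu(\tau_2 - \tau_1)}{1 + \mu(1 + a_0\tau_1)}.
\end{equation}
Then $0 \leq \sigma < \tau_2$, and the segments from $(0,0)$ to $(0,\sigma)$ and from $(0,\sigma)$ to $(\tau_1,\tau_2)$ are contained in $\mathcal S$. The same holds with the roles of the two delayed terms exchanged.
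\item[(b)] The set $\mathcal S$ is contractible. In particular, it is path-connected and simply connected.
\end{enumerate}
\end{thm}

\begin{proof}
The case $a_0 + a_1 + a_2 \leq 0$ was treated in Section~\ref{sec:prelim}. Assume that $a_0 + a_1 + a_2 > 0$ and let us prove (a). By Proposition~\ref{prop:reduction}, $(A,B) \in \mathcal H$, so $\mu$ is well defined. Taking $(X,Y) = (0,0)$ in \eqref{eq:multiplier} gives $1 + \mu A > 0$. The denominator in \eqref{eq:sigma} is
\[
D = 1 + \mu(1 + a_0\tau_1) = 1 + \mu A + \mu(1-\lambda) > 0,
\]
and so $\sigma \geq 0$. Letting $\beta = \tau_2 - \sigma$, we compute
\begin{equation}
\label{eq:identities}
\beta = \frac{\tau_2(1 + \mu A)}{D}, \qquad
a_1\tau_1\sigma = \frac{\tau_2\mu B}{D}, \qquad
a_1\tau_1(\beta - \tau_1 - a_0\tau_1\sigma) = \frac{\tau_2 B}{D}.
\end{equation}
For the last two identities, we used that $a_1\tau_1(\tau_2 - \tau_1) = \tau_2 B$ and $\beta - \tau_1 - a_0\tau_1\sigma = (\tau_2 - \tau_1)/D$. The first identity shows that $\sigma < \tau_2$.

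Parametrize the second segment by $\tau(t) = (t\tau_1, \sigma + t\beta)$, $t \in [0,1]$. The characteristic function at $\tau(t)$ is
\[
F(s,t) = s + a_0 + E_1 + E_2, \qquad E_1 = a_1e^{-st\tau_1}, \qquad E_2 = a_2e^{-s(\sigma + t\beta)},
\]
which is entire in $(s,t)$.

\begin{claim}
\label{claim:crossing}
Let $t \in [0,1]$ and $\omega \in \mathbb R\setminus\{0\}$ be such that $F(i\omega,t) = 0$. Then $i\omega$ is a simple root of $F(\cdot,t)$, and the branch $\zeta$ of roots passing through it satisfies $\Real\zeta'(t) > 0$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:crossing}]
With $V = \tau_1E_1 + \beta E_2$, we have $\partial_tF = -sV$ and $\partial_sF = 1 - \sigma E_2 - tV$. At the point $(i\omega,t)$, let
\[
J = -\Real\left(\partial_tF\,\overline{\partial_sF}\right)
= -\omega\left[\tau_1\Imag E_1 + \beta\Imag E_2 - \sigma\tau_1\Imag\left(E_1\overline{E_2}\right)\right].
\]
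Since $E_2 = -(i\omega + a_0 + E_1)$ at this point,
\[
\Imag E_2 = -\omega - \Imag E_1, \qquad \Imag\left(E_1\overline{E_2}\right) = \omega\Real E_1 - a_0\Imag E_1.
\]
Therefore
\[
J = \omega^2(\beta + \sigma\tau_1\Real E_1) + \omega(\beta - \tau_1 - a_0\tau_1\sigma)\Imag E_1.
\]
Set $\theta = \omega t\tau_1$, so that $\Real E_1 = a_1\cos\theta$ and $\Imag E_1 = -a_1\omega t\tau_1\sinc\theta$. Using \eqref{eq:identities}, we arrive at
\[
J = \frac{\omega^2\tau_2}{D}\left[1 - Bt\sinc\theta + \mu(A + B\cos\theta)\right].
\]
By \eqref{eq:inK} and \eqref{eq:multiplier}, $J > 0$. In particular $\partial_sF \neq 0$, and the implicit function theorem gives $\Real\zeta'(t) = J/\abs{\partial_sF}^2 > 0$.
\end{proof}

Suppose that the second segment is not contained in $\mathcal S$. Since $\mathcal S$ is relatively open and contains $\tau(1)$, there is a largest $t_\ast \in [0,1)$ with $\tau(t_\ast) \notin \mathcal S$. The point $\tau(t_\ast)$ lies in the closure of $\mathcal S$, so $F(\cdot,t_\ast)$ has a root $i\omega$. We have $\omega \neq 0$ because $F(0,t_\ast) = a_0 + a_1 + a_2 > 0$. By Claim~\ref{claim:crossing}, $F(\cdot,t)$ is strictly unstable for $t$ slightly larger than $t_\ast$, which contradicts the choice of $t_\ast$. Thus the second segment lies in $\mathcal S$. In particular $(0,\sigma) \in \mathcal S$, and Proposition~\ref{prop:Hayes}, applied with $a = a_0 + a_1$ and $b = a_2$, shows that the first segment lies in $\mathcal S$ as well. This proves (a).

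To prove (b), define a map $P$ from $\mathcal S$ to the union of the two coordinate axes as follows. If $0 < \tau_1 \leq \tau_2$, let $P(\tau) = (0,\sigma)$. If $0 < \tau_2 \leq \tau_1$, use the same construction with the two delayed terms exchanged. If $\tau_1\tau_2 = 0$, let $P(\tau) = (0,0)$. In the first case,
\[
\abs{B} \leq \abs{a_1}\min(\tau_1, \tau_2 - \tau_1),
\]
and a symmetric bound holds in the second case. Since $\mu$ vanishes for $\abs{B} \leq \frac12$, the map $P$ is identically zero near the diagonal and near the axes. It is therefore well defined and continuous on $\mathcal S$.

By (a), and by Proposition~\ref{prop:Hayes} for points on the axes, both $(1-t)P(\tau) + t\tau$ and $tP(\tau)$ belong to $\mathcal S$ for all $\tau \in \mathcal S$ and $t \in [0,1]$. These two homotopies join the identity of $\mathcal S$ to $P$, and $P$ to a constant map.
\end{proof}

The theorem reduces the construction of the stability chart to that of the crossing curves, which are known explicitly \citep{HaleHuang,GuNiculescuChen}. No crossing directions or root counts are needed.

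\begin{cor}
Let $N = 2$ and $a_0 + a_1 + a_2 > 0$. Then $\mathcal S$ is the connected component of the origin in $[0,+\infty)^2\setminus\mathcal T$, and $\Delta$ is strictly unstable on every other component.
\end{cor}

\begin{proof}
The set $[0,+\infty)^2\setminus\mathcal T$ is the disjoint union of $\mathcal S$ and of a set on which $\Delta$ is strictly unstable. Both are open in it, and $\mathcal S$ is connected and contains the origin.
\end{proof}

The proof of Theorem~\ref{thm:two} depends on the fact that removing the largest delay, as in Proposition~\ref{prop:reduction}, leaves an equation with only one delay. The next section shows that the conclusion itself fails for $N \geq 3$.

\section{Three or more delays}
\label{sec:three}

We start from the equation $y'(t) + y(t-\tau_1) = 0$ near its critical delay $\tau_1 = \frac{\pi}{2}$ and add two weak feedback terms with long delays. After rescaling near $s = i$, the characteristic function is close to
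\begin{equation}
\label{eq:M}
M(z;\xi,h) = z - 3 - v + 4e^{i\varphi}e^{-h_2z} - e^{i\psi}e^{-h_3z},
\end{equation}
where $\xi = (v,\varphi,\psi) \in \mathbb R^3$ and $h = (h_2,h_3) \in (0,+\infty)^2$. A bounded change in the long delays rotates the phases $\varphi$ and $\psi$ and leaves $h$ almost unchanged. Locally, the three delays thus act only on $\xi$.

For $\xi = 0$ and $h = (\frac12,1)$, the function $M$ has a triple root at $0$, which is dominant by Proposition~\ref{prop:MID}. We show in Appendix~\ref{app} that every small change of $\xi$ pushes a root into the right half-plane. This isolated point of marginal stability becomes an island once $h$ is slightly adjusted.

\begin{thm}
\label{thm:three}
Let $N \geq 3$ and consider \eqref{eq:main} with
\[
a_0 = 0, \qquad a_1 = 1, \qquad a_2 = 4\varepsilon, \qquad a_3 = \varepsilon, \qquad a_j = \varepsilon^2 \quad (4 \leq j \leq N).
\]
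There exist $c > 0$ and $\varepsilon_0 > 0$ such that, for every $\varepsilon \in (0,\varepsilon_0)$, the set $\mathcal S$ has at least $c\,\varepsilon^{-2}$ connected components. If $N = 3$, at least $c\,\varepsilon^{-2}$ components have compact closure in $(0,+\infty)^3$.
\end{thm}

\begin{proof}
Let $d$, $\chi$, $\ell$, $\nu$ be the constants in \eqref{eq:constants} for $\gamma = 0$, and let $\rho$, $\xi_0$, $H$ be given by Lemma~\ref{lem:island}. Set $\delta = \varepsilon/\abs{d}$. Since $H$ has nonempty interior, there is $c > 0$ such that, for small $\varepsilon$, at least $c\,\varepsilon^{-2}$ pairs of integers $(m,n)$ satisfy
\[
h := 2\pi\delta(m,n) \in H.
\]
For such a pair and for $\abs{\xi} \leq \rho$, put $u = 3 + v$ and $\omega = 1 + \nu\delta u$, and define
\begin{equation}
\label{eq:chart}
\tau_1 = \frac{\pi}{2} + \ell\delta u, \qquad
\tau_2 = \frac{2\pi m - \chi - \varphi}{\omega}, \qquad
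\tau_3 = \frac{2\pi n + \pi - \chi - \psi}{\omega}.
\end{equation}
The remaining delays, if any, are arbitrary.

For small $\delta$, the formulas \eqref{eq:chart}, viewed as functions of $(v, \varphi - 2\pi m, \psi - 2\pi n)$, define a homeomorphism from $(-1,1)\times\mathbb R^2$ onto an open subset of $\mathbb R^3$, and this homeomorphism does not depend on $(m,n)$. Since $\rho < 1$, the images $\mathcal B_{m,n}$ of the ball $\abs{\xi} \leq \rho$ are pairwise disjoint compact subsets of $(0,+\infty)^3$. The boundary of $\mathcal B_{m,n}$ corresponds to $\abs{\xi} = \rho$.

\begin{claim}
\label{claim:islands}
For all small enough $\varepsilon$, all the above pairs $(m,n)$, and all $\tau_4, \dotsc, \tau_N \geq 0$, the function $\Delta$ is strictly unstable if $\abs{\xi} = \rho$ and stable if $\xi = \xi_0$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:islands}]
With $Q$ as in \eqref{eq:Q}, we have $\Delta = Q(\cdot,\tau_1) + \delta R$, where
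\[
R(s) = \abs{d}\Bigl(4e^{-s\tau_2} + e^{-s\tau_3} + \varepsilon\sum_{j=4}^N e^{-s\tau_j}\Bigr)
\]
is uniformly bounded on the closed right half-plane. By \eqref{eq:chart},
\[
e^{-i\omega\tau_2} = e^{i(\chi+\varphi)}, \qquad e^{-i\omega\tau_3} = -e^{i(\chi+\psi)}, \qquad \delta(\tau_2,\tau_3) = h + O(\delta).
\]
Hence
\[
z - u + \frac{1}{d}R(i\omega + \delta z) = M(z;\xi,h) + O(\delta),
\]
uniformly in all parameters and for $z$ in bounded subsets of the closed right half-plane.

If the claim were false, one of its two assertions would fail along a sequence of parameters with $\varepsilon \to 0$. By compactness, we may assume that $\xi$ and $h$ converge along this sequence. By Lemma~\ref{lem:island}, the limit function $M$ is strictly unstable in the first case and stable in the second. Lemma~\ref{lem:transfer} then gives a contradiction.
\end{proof}

By Claim~\ref{claim:islands}, each set $\mathcal B_{m,n}\times[0,+\infty)^{N-3}$ meets $\mathcal S$, while its boundary relative to $[0,+\infty)^N$ does not. Each of these disjoint sets therefore contains a connected component of $\mathcal S$, and both assertions follow.
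\end{proof}

The number of components in Theorem~\ref{thm:three} grows as the coefficients vary. We do not know whether a single equation of the form \eqref{eq:main} can have infinitely many.

\section{Prescribed decay rate}
\label{sec:rate}

We return to $N = 2$. When delays are used as control parameters, as in \citet{Fueyo2023}, one usually asks for a given decay rate. For $\gamma > 0$, let $\mathcal S_\gamma$ be the set of delays for which all roots of $\Delta$ have real part smaller than $-\gamma$. Theorem~\ref{thm:two} does not apply to $\mathcal S_\gamma$, because the shift $s \mapsto s - \gamma$ makes the coefficients depend on the delays. The construction of Section~\ref{sec:three}, with a double root in place of the triple root, shows that its conclusion can fail.

\begin{thm}
\label{thm:rate}
Let $N = 2$ and $\gamma > 0$. There exist positive coefficients $a_0, a_1, a_2$ for which $\mathcal S_\gamma$ is disconnected.
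\end{thm}

\begin{proof}
After a rescaling of time, we may assume that $\gamma = \pi$. Let $d$, $\chi$, $\ell$, $\nu$ be the corresponding constants in \eqref{eq:constants}, and note that
\[
\kappa := \gamma\nu = \frac{\pi^2}{2 + \pi^2} > \frac12.
\]
For $\xi = (v,\varphi) \in \mathbb R^2$ and $\eta \in \mathbb R$, define
\begin{equation}
\label{eq:G}
G(z;\xi,\eta) = z - 1 - v + e^{\eta - \kappa v - \gamma\varphi + i\varphi}e^{-z}.
\end{equation}
By Lemma~\ref{lem:double}, there is $\rho \in (0,1)$ such that $G(\cdot;\xi,0)$ is strictly unstable on the circle $\abs{\xi} = \rho$. By Hurwitz's theorem and compactness, the same is true of $G(\cdot;\xi,\eta)$ for small $\abs{\eta}$.

Fix such an $\eta < 0$, close enough to $0$ that $v_0 = \eta/(1+\kappa)$ satisfies $\abs{v_0} < \rho$, and let $\xi_0 = (v_0,0)$. Then $G(z;\xi_0,\eta) = w - 1 + e^{-w}$ with $w = z - v_0$. Since $\abs{1 - e^{-w}} < \abs{w}$ for $\Real w > 0$, and since $v_0 < 0$, the function $G(\cdot;\xi_0,\eta)$ is stable.

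For a large integer $n$, let $L = 2\pi n - \chi$ and $\delta = 1/L$, and choose
\[
a_0 = \gamma, \qquad a_1 = e^{-\gamma\pi/2}, \qquad a_2 = \delta\abs{d}\,e^{\eta - \gamma(L - \nu)}.
\]
For $\abs{\xi} \leq \rho$, put $u = 1 + v$, $\omega = 1 + \nu\delta u$, and
\[
\tau_1 = \frac{\pi}{2} + \ell\delta u, \qquad \tau_2 = \frac{L - \varphi}{\omega} = L - \varphi - \nu u + O(\delta).
\]
As in the proof of Theorem~\ref{thm:three}, these points fill a compact set $\mathcal B \subset (0,+\infty)^2$ whose boundary corresponds to $\abs{\xi} = \rho$. We have
\[
\Delta(s - \gamma) = Q(s,\tau_1) + \delta R(s), \qquad R(s) = \abs{d}\,e^{\eta + \gamma(\tau_2 - L + \nu)}e^{-s\tau_2}.
\]
The function $R$ is uniformly bounded on the closed right half-plane, and
\[
z - u + \frac1d R(i\omega + \delta z) = G(z;\xi,\eta) + O(\delta)
\]
uniformly for bounded $z$ and $\abs{\xi} \leq \rho$. Applying Lemma~\ref{lem:transfer} as in Claim~\ref{claim:islands}, we find that, for large $n$, the set $\mathcal S_\gamma$ meets $\mathcal B$ but not its boundary. On the other hand, $a_0 + a_1 + a_2 > \gamma$, so $\mathcal S_\gamma$ contains the origin, which lies outside $\mathcal B$.
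\end{proof}

\appendix

\section{Properties of the rescaled characteristic functions}
\label{app}

This appendix contains the lemmas used in Sections~\ref{sec:three} and~\ref{sec:rate}. We begin with the rescaling near $s = i$. Rescalings of this type are common in the study of long delays; see, for instance, \citet{RuschelYanchuk}. For $\gamma \geq 0$, let
\begin{equation}
\label{eq:Q}
Q(s,r) = s + e^{\gamma(r - \pi/2)}e^{-sr}
\end{equation}
and
\begin{equation}
\label{eq:constants}
d = 1 + \frac{i\pi}{2}, \qquad \chi = \arg d, \qquad \ell = \frac{\abs{d}^2}{1 + \gamma\pi/2}, \qquad \nu = \frac{\gamma - \pi/2}{1 + \gamma\pi/2}.
\end{equation}
These constants satisfy $\ell(1 + i\gamma) = d(1 + i\nu)$.

\begin{lem}
\label{lem:transfer}
Let $\delta_k \to 0^+$ and $u_k \to u$ be real sequences, and set $r_k = \frac{\pi}{2} + \ell\delta_ku_k$ and $\omega_k = 1 + \nu\delta_ku_k$. Let $R_k$ be entire functions, real on the real axis and uniformly bounded on the closed right half-plane. Assume that
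\[
z - u_k + \frac1d R_k(i\omega_k + \delta_kz) \longrightarrow \Phi(z)
\]
uniformly on compact subsets of the closed right half-plane. If $\Phi$ is stable (resp.\ strictly unstable), then $F_k = Q(\cdot,r_k) + \delta_kR_k$ is stable (resp.\ strictly unstable) for all large $k$.
\end{lem}

\begin{proof}
At $(i,\frac{\pi}{2})$ we have $Q = 0$, $\partial_sQ = d$, and $\partial_rQ = -(1 + i\gamma)$. Taylor's formula gives $Q(i\omega_k + \delta_kz, r_k) = \delta_kd(z - u_k) + O(\delta_k^2)$ for bounded $z$. Hence
\begin{equation}
\label{eq:convergence}
\frac{F_k(i\omega_k + \delta_kz)}{\delta_kd} \longrightarrow \Phi(z)
\end{equation}
uniformly on compact subsets of the closed right half-plane. Since $\Phi(z) - z$ is bounded, $\Phi$ is not identically zero, and the assertion on strict instability follows from Hurwitz's theorem.

Suppose now that, along a subsequence, $F_k$ has a root $s_k$ with $\Real s_k \geq 0$. After conjugation we may assume that $\Imag s_k \geq 0$. The equation $F_k(s_k) = 0$ shows first that $s_k$ is bounded, and then that $Q(s_k,\frac{\pi}{2}) = O(\delta_k)$.

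The function $Q(s,\frac{\pi}{2}) = s + e^{-\pi s/2}$ is a limit of stable functions by Proposition~\ref{prop:Hayes}, and its imaginary roots have modulus $1$. Its only roots in the closed right half-plane are therefore the simple roots $\pm i$. It follows that $s_k = i + O(\delta_k)$, so that $z_k = (s_k - i\omega_k)/\delta_k$ is bounded. By \eqref{eq:convergence}, any limit point of $z_k$ is a root of $\Phi$ with nonnegative real part, and so $\Phi$ is not stable.
\end{proof}

We next study the function $M$ from \eqref{eq:M} near $\xi = 0$ and $h_\ast = (\frac12,1)$. Primes denote derivatives with respect to $z$.

\begin{lem}
\label{lem:triple}
For all sufficiently small $\xi \in \mathbb R^3\setminus\{0\}$, the function $M(\cdot;\xi,h_\ast)$ is strictly unstable.
\end{lem}

\begin{proof}
We have $M(z;0,h_\ast) = \frac{1}{12}z^3 + O(z^4)$. By the Weierstrass preparation theorem,
\[
M(z;\xi,h_\ast) = U(z,\xi)\left(z^3 + c_2z^2 + c_1z + c_0\right)
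\]
near $(z,\xi) = (0,0)$, where $U$ is holomorphic, $U(0,0) = \frac{1}{12}$, and $c_j = c_j(\xi) = O(\abs{\xi})$.

Suppose that the conclusion fails along a sequence of nonzero $\xi$ tending to $0$. The roots of the cubic are then $z_j = -x_j + iy_j$ with $x_j \geq 0$. From $x_1 + x_2 + x_3 = \Real c_2$, we get $x_j = O(\abs{\xi})$. From $\sum_j(x_j^2 - y_j^2) = \Real(c_2^2 - 2c_1)$, we get $y_j = O(\abs{\xi}^{1/2})$. Consequently
\[
c_0 = -z_1z_2z_3 = O(\abs{\xi}^{3/2}), \qquad \Imag c_1 = -\sum_{j \neq k}x_jy_k = O(\abs{\xi}^{3/2}).
\]
Since $U(0,\xi) = \frac{1}{12} + O(\abs{\xi})$, both $M(0)$ and $\Imag M'(0)$ are $O(\abs{\xi}^{3/2})$. On the other hand, \eqref{eq:M} gives
\[
M(0) = -v + i(4\varphi - \psi) + O(\abs{\xi}^2), \qquad \Imag M'(0) = \psi - 2\varphi + O(\abs{\xi}^2).
\]
The linear forms $v$, $4\varphi - \psi$, and $\psi - 2\varphi$ are independent. Hence $\xi = O(\abs{\xi}^{3/2})$, which is impossible.
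\end{proof}

\begin{lem}
\label{lem:island}
There exist $\rho \in (0,1)$, a point $\xi_0$ with $\abs{\xi_0} < \rho$, and a closed square $H \subset (0,+\infty)^2$ with nonempty interior such that, for every $h \in H$, the function $M(\cdot;\xi,h)$ is strictly unstable if $\abs{\xi} = \rho$ and stable if $\xi = \xi_0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:triple}, there is $\rho \in (0,1)$ such that $M(\cdot;\xi,h_\ast)$ is strictly unstable on the sphere $\abs{\xi} = \rho$. By Hurwitz's theorem and compactness of the sphere, this remains true for all $h$ in an open neighborhood $\mathcal U$ of $h_\ast$. We take $\mathcal U$ small enough that $0 < h_2 < \frac23h_3$ on it.

Now let $\varphi = \psi = 0$, so that $M$ has real coefficients. Then
\[
\left(M(0), M'(0), M''(0)\right) = \left(-v,\ 1 - 4h_2 + h_3,\ 4h_2^2 - h_3^2\right).
\]
This map of $(v,h)$ vanishes at $(0,h_\ast)$, and its Jacobian determinant there is $-4$. By the implicit function theorem, for small $\eta > 0$ there exist $v_0 \in (-\rho,\rho)$ and $h^0 \in \mathcal U$ for which $M$, $M'$, and $M''$ all vanish at $z = -\eta$. Since $M'''(0;0,h_\ast) \neq 0$, this root has multiplicity exactly $3$. Let $\xi_0 = (v_0,0,0)$. By Proposition~\ref{prop:MID}, $M(\cdot;\xi_0,h^0)$ is stable. Stability is an open condition on the delays, so we can take for $H$ a small square in $\mathcal U$ centered at $h^0$.
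\end{proof}

The last lemma is the analogue of Lemma~\ref{lem:triple} for the function $G$ from \eqref{eq:G}.

\begin{lem}
\label{lem:double}
If $\kappa > \frac12$, then $G(\cdot;\xi,0)$ is strictly unstable for all sufficiently small $\xi \in \mathbb R^2\setminus\{0\}$.
\end{lem}

\begin{proof}
We have $G(z;0,0) = z^2\left(\frac12 - \frac{z}{6} + O(z^2)\right)$. Write $G(z;\xi,0) = U(z,\xi)(z^2 + c_1z + c_0)$ by the Weierstrass preparation theorem, with $c_j = O(\abs{\xi})$. Up to errors $O(\abs{\xi}^2)$,
\begin{align*}
c_0 &= 2G(0), & G(0) &= -(1+\kappa)v - \gamma\varphi + i\varphi, \\
c_1 &= 2G'(0) + \tfrac23G(0), & G'(0) &= \kappa v + \gamma\varphi - i\varphi.
\end{align*}

Suppose that the conclusion fails along a sequence of nonzero $\xi$ tending to $0$. The roots of the quadratic are then $z_j = -x_j + iy_j$ with $x_j \geq 0$, and they tend to $0$. From $z_1 + z_2 = -c_1$, we get $\Real c_1 \geq 0$, $x_j = O(\abs{\xi})$, and $y_1 + y_2 = O(\abs{\xi})$. Therefore
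\[
c_0 = z_1z_2 = y_1^2 + o(\abs{\xi}).
\]
The imaginary part of this relation gives $\varphi = o(\abs{\xi})$, and its real part then gives $v \leq o(\abs{\xi})$. Finally,
\[
0 \leq \Real c_1 = \tfrac23(2\kappa - 1)v + o(\abs{\xi})
\]
gives $-v \leq o(\abs{\xi})$. Hence $\xi = o(\abs{\xi})$, which is impossible.
\end{proof}

\end{document}
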